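# Step-Length Acceleration of the Hybrid PRPFR Projection Method for Sectorial Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid PRPFR method of Zhou, Wu, and Li combines a conjugate gradient direction, a hyperplane projection, and an accelerated step length. This paper asks how much acceleration step lengths can give such a method. We consider affine equations with condition number $\kappa$ and numerical range in a fixed sector of half-angle $\theta<\pi/2$. We study the infimum of the exponents $p$ for which the residual can be halved in $O(\kappa^p)$ iterations, using separating hyperplanes and an arbitrarily small overshoot of the initial residual. For the PRP direction and for the original hybrid, this infimum is $\max\{3/4,\pi/(2\pi-2\theta)\}$. The second number is the limit for all Krylov methods, so step lengths alone give the optimal exponent when $\theta\ge\pi/3$. When $\theta<\pi/3$, every constant Fletcher–Reeves weight in $(0,1)$ gives an exponent below $3/4$, and the exponent tends to the Krylov limit as the weight tends to $1$. The upper bounds use predetermined schedules. With a safeguard, these converge for every solvable monotone Lipschitz equation, and they keep their rate asymptotically at a solution whose Jacobian belongs to the same sectorial class.

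## 1. Introduction

This paper concerns the equation

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $F$ is monotone. Write $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=F_{k+1}-F_k$. Given a direction $d_k$ and a step length $\alpha_k>0$, the projection method of Solodov and Svaiter [2] computes

$$w_k=F(x_k+\alpha_kd_k),\qquad r_k=-\frac{w_k^Td_k}{\|w_k\|^2},\qquad x_{k+1}=x_k-r_k\alpha_kw_k. \tag{2}$$

If $w_k=0$, it takes $x_{k+1}=x_k+\alpha_kd_k$ and stops. When $r_k>0$, the underlying hyperplane separates $x_k$ from the solutions.

Zhou, Wu, and Li [1] use $d_0=-F_0$ and

$$d_k=-F_k+\beta_k\Big(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\Big), \tag{3}$$

where $\beta_k$ is a convex combination of safeguarded PRP [3] and FR [4] parameters:

$$\beta_k=\frac{(1-\gamma_k)F_k^Ty_{k-1}}{\max\{t\|d_{k-1}\|\|y_{k-1}\|,\|F_{k-1}\|^2\}}+\frac{\gamma_k\|F_k\|^2}{\max\{t\|d_{k-1}\|\|F_k\|,\|F_{k-1}\|^2\}}. \tag{4}$$

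We fix $0<t\le1$; the value in [1] is $0.85$. For monotone $F$, their weight is

$$\gamma_k=\frac{\|y_{k-1}\|^2}{\|y_{k-1}\|^2+s_{k-1}^Ty_{k-1}}. \tag{5}$$

We call (5) the *adaptive weight*, and set it to $0$ if $y_{k-1}=0$. We also consider constant weights $\gamma_k=\gamma\in[0,1)$, among which $\gamma=0$ is the PRP method.

The method of [1] rescales its step length by Andrei's acceleration scheme [5]. This raises the question studied here: *how much can step lengths accelerate (2)–(4), and how does the answer depend on the weight?*

Linear convergence of projection methods goes back to Solodov and Tseng [6]. For $d_k=-F_k$ and strongly monotone $F$, the recent analysis of Yoon et al. [7] gives $O(\kappa\log(1/\varepsilon))$ iterations. Jin, Wang, and Deng [8] add Anderson extrapolation to conjugate gradient projection methods, but do not prove a better dependence on $\kappa$. For other methods, acceleration by step lengths is well known: see Young [9] and Opfer and Schober [10] for Richardson's iteration, and Altschuler and Parrilo [11] for gradient descent.

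The closest work is that of Wu, Zheng, Cai, and Luo [12] on the extragradient method for skew-symmetric affine problems. They obtain the nearly tight rate $k^{-2/3+\varepsilon}$ when the two step sizes agree, and a nearly optimal rate when they may differ. We borrow three ideas from them: power-law step frequencies, an integral test for the polynomial $1-u+u^2$, and a power-law measure for lower bounds. The number $3/4$ below is the threshold of their test, written in our variable.

The present problem needs further arguments. The second step size $r_k\alpha_k$ cannot be chosen, since it depends nonlinearly on the iterate. The direction has memory, and the matrices need not be normal. Our lower bound also covers step lengths chosen with full knowledge of the problem.

Let $p_\theta=\pi/(2\pi-2\theta)$. For affine equations in a fixed sector of half-angle $\theta<\pi/2$, the contributions are these:

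(i) The accelerated step of [1] cancels the projection, so that algorithm stalls unless $F_0$ is an eigenvector.

(ii) With the direction of [1] unchanged, a schedule of step lengths gives $O(\kappa^p\log(1/\varepsilon))$ iterations for every $p>\max\{3/4,p_\theta\}$.

(iii) This exponent is sharp for the PRP and adaptive weights. For $\theta\ge\pi/3$, no Krylov method improves it. For $\theta<\pi/3$, no choice of separating steps with arbitrarily small overshoot improves it.

(iv) For $\theta<\pi/3$, every constant weight in $(0,1)$ gives an exponent below $3/4$. Weights near $1$ give exponents arbitrarily near $p_\theta$.

(v) The schedules extend to nonlinear equations. They converge globally for solvable monotone Lipschitz equations, with the same asymptotic rate when the Jacobian at the solution is in the sectorial class.

Section 2 describes the algorithm and defines the exponent. Section 3 proves the bounds, Section 4 gives examples, and Section 5 concludes.

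## 2. Algorithm

Fix $L>0$ and $0\le\theta<\pi/2$, and put

$$\Sigma=\{\rho e^{i\psi}:\rho\ge0,\ |\psi|\le\theta\},\qquad S=\{a\in\Sigma:|a|\le1\}.$$

Let $\mathcal A(\theta,\mu,L)$ be the set of real square matrices $A$, of any order, such that

$$z^*Az\in\Sigma\ \text{ for all complex } z,\qquad \|A\|\le L,\qquad \|A^{-1}\|\le1/\mu.$$

Put $\kappa=L/\mu$. The case $\theta=0$ consists of symmetric positive definite matrices. Every matrix with positive definite symmetric part lies in one of these classes.

Let $v_k=d_k+F_k$ and $D=\sqrt{1+t^{-2}}$. By (3), $v_k\perp F_k$. By (4), $|\beta_k|\|d_{k-1}\|\le\|F_k\|/t$. The sufficient descent and trust region properties follow:

$$F_k^Td_k=-\|F_k\|^2,\qquad \|v_k\|\le\|F_k\|/t,\qquad \|d_k\|\le D\|F_k\|. \tag{6}$$

Since $d_k=v_k+y_k-F_{k+1}$, the vector $v_{k+1}$ is $\beta_{k+1}$ times the orthogonal projection of $v_k+y_k$ onto $F_{k+1}^\perp$. That is,

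$$v_{k+1}=\beta_{k+1}(v_k+y_k-\chi_{k+1}F_{k+1}),\qquad \chi_{k+1}=\frac{y_k^T(v_k+F_{k+1})}{\|F_{k+1}\|^2}. \tag{7}$$

Now let $F(x)=A(x-x^*)$. Given the scalars produced by a run, define polynomials in $a$ by

$$\begin{aligned}W_k&=P_k+\alpha_ka(V_k-P_k),\\ P_{k+1}&=P_k-r_k\alpha_ka\,W_k,\\ V_{k+1}&=\beta_{k+1}\big(V_k+(1-\chi_{k+1})P_{k+1}-P_k\big).\end{aligned} \tag{8}$$

With $(P_0,V_0)=(1,0)$, the vectors $F_k,v_k,w_k$ are obtained by applying $P_k(A),V_k(A),W_k(A)$ to $F_0$. If a run starts with $v_0\ne0$, one adds the solution with $(P_0,V_0)=(0,1)$, applied to $v_0$.

*Remark 1.* For $A\in\mathcal A(\theta,\mu,L)$, the accelerated step [1, (23)–(24)] equals $\|F_k\|^2/d_k^TAd_k$, whatever the line search returned. Hence $w_0^Td_0=0$. If $F_0$ is not an eigenvector, then $w_0\ne0$, and so $x_1=x_0$. The bracket in (3) now vanishes, so $d_1=d_0$ for any weight, and the iteration never moves. Thus [1, Theorem 1] fails as printed. Its proof applies the line search inequality to a step that was changed after the search.

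*Remark 2.* Bounded step lengths cannot accelerate either. For $F(x)=\mu x$ on $\mathbb R$, (2) gives $x_{k+1}=(1-\alpha_k\mu)x_k$, so halving the residual takes $\Omega(\kappa)$ iterations.

**Definition 1.** A finite run of (2)–(4) is *$\delta$-admissible* if $r_k>0$ or $w_k=0$ at every iteration, and all its residuals satisfy $\|F_k\|\le(1+\delta)\|F_0\|$.

Fix a weight rule. An exponent $p$ is *attainable* if, for every $\delta>0$, there is a constant $C$ with the following property. For every $\mu\in(0,L]$, every $A\in\mathcal A(\theta,\mu,L)$, and every $x_0$, some $\delta$-admissible run reaches $\|F_K\|\le\|F_0\|/2$ with $K\le C\kappa^p$. Let $p^*$ be the infimum of the attainable exponents.

The step lengths in Definition 1 may depend on $A$ and $x_0$ in any way. Our upper bounds use much less: a single sequence $(\bar\alpha_j)_{j\ge0}$, which is rewound whenever the residual halves. It is constructed in Lemma 4 and does not depend on $\mu$.

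**Algorithm 1.** Scheduled PRPFR projection algorithm.

*Step 0:* given $x_0$, a weight rule, and a schedule $(\bar\alpha_j)$, set $k=j=0$ and $\Delta=\|F_0\|$.

*Step 1:* if $F_k=0$, stop. If $\|F_k\|<\Delta/2$, set $\Delta=\|F_k\|$ and $j=0$. Compute $d_k$ from (3)–(4).

*Step 2:* let $\alpha_k$ be the first of $\bar\alpha_j,\bar\alpha_j/2,\bar\alpha_j/4,\dots$ for which

$$\|F(x_k+\alpha_kd_k)-F_k\|\le\frac{\|F_k\|}{2D}. \tag{9}$$

*Step 3:* compute $x_{k+1}$ from (2), increase $k$ and $j$ by one, and return to Step 1.

A *cycle* consists of the iterations from one occurrence of $j=0$ up to the next. The direction is never reset. Tests of the form (9) are standard for extragradient methods; see [7].

## 3. Convergence Analysis

The following assumptions are needed only for the nonlinear statements in Theorem 2.

*Assumption 1.* The map $F$ is monotone and Lipschitz continuous.

*Assumption 2.* Equation (1) has a solution.

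The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\theta$, $L$, $t$, the exponent, and the weight rule. They never depend on $\mu$, the dimension, the matrix, or the starting point.

We use the theorem of Crouzeix and Palencia [13]: for every square matrix $A$ and polynomial $f$, the norm $\|f(A)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $A$.

### 3.1. Stable Polynomials

For $0<p<1$, put

$$I^p_Q(U,\psi)=\int_0^U\log|Q(\rho e^{i\psi})|\,\rho^{-1-p}\,d\rho. \tag{10}$$

A real polynomial $Q$ with $Q(0)=1$ and $Q'(0)<0$ is called *$p$-stable* if $I^p_Q(U,\psi)<0$ for all $0<U\le\infty$ and $|\psi|\le\theta$.

For $1/4\le b\le1$, let $q_b(u)=1-u+bu^2$. Its roots have arguments $\pm\phi_b$, where $\cos\phi_b=1/(2\sqrt b)$. In particular, $\phi_1=\pi/3$.

**Lemma 1.** *Let $0<p<1$. The polynomial $1-u$ is $p$-stable if $p>p_\theta$, and $q_b$ is $p$-stable if $p>p_{\max\{\theta,\phi_b\}}$. Moreover, $I^{3/4}_{q_1}(U,\psi)\le0$ for all $U$ and $|\psi|\le\pi/3$, whereas $I^p_{q_1}(\infty,0)>0$ for $p<3/4$.*

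*Proof.* Integration by parts and Euler's beta integral give

$$\int_0^\infty\log(1+z\rho)\rho^{-1-p}d\rho=\frac{\pi z^p}{p\sin\pi p}\qquad(|\arg z|<\pi).$$

Taking real parts, and a limit when $\psi=0$, we obtain

$$I^p_{1-u}(\infty,\psi)=\frac{\pi\cos\big(p(\pi-|\psi|)\big)}{p\sin\pi p}\qquad(|\psi|\le\pi). \tag{11}$$

Factoring $q_b$ then gives

$$I^p_{q_b}(\infty,\psi)=\frac{2\pi b^{p/2}}{p\sin\pi p}\cos\big(p(\pi-\max\{|\psi|,\phi_b\})\big)\cos\big(p\min\{|\psi|,\phi_b\}\big). \tag{12}$$

This proves the assertions for $U=\infty$. For finite $U$, it suffices to show that each integrand changes sign only once, from negative to positive.

For $1-u$, this happens at $\rho=2\cos\psi$. For $q_b$, we have

$$\frac{|q_b(\rho e^{i\psi})|^2-1}{\rho}=b^2\rho^3-2b\rho^2\cos\psi+(1+2b\cos2\psi)\rho-2\cos\psi.$$

This cubic has one or three positive roots, counted with multiplicity. The elementary symmetric functions of three positive numbers satisfy $e_1e_2\ge9e_3$. Three positive roots would therefore give $1+2b\cos2\psi\ge9b$, which is impossible for $b\ge1/4$. □

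The next lemma provides room for the nonlinear coefficients in (8).

**Lemma 2.** *Let $Q$ be $p$-stable and let $N\ge\deg Q$. There are $\xi,c,\rho_0>0$ such that*

$$G(u)=|Q(u)|+\xi(|u|+|u|^N)$$

*satisfies, for all $p'$ in a neighborhood of $p$,*

$$\begin{aligned}\log G(u)&\le-c|u|&&(u\in\Sigma,\ |u|\le\rho_0),\\ I_G^{p'}(U,\psi)&\le-c&&(\rho_0\le U\le\infty,\ |\psi|\le\theta).\end{aligned} \tag{13}$$

*Consequently, every real polynomial of degree at most $N$, with constant term $1$ and coefficients sufficiently close to those of $Q$, is $p'$-stable for these $p'$.*

*Proof.* On $\Sigma$ we have $|Q(u)|\le1-|Q'(0)||u|\cos\theta+O(|u|^2)$. This gives the first inequality, with one $\rho_0$ for all small $\xi$.

For $\xi>0$, we have $|\log G(u)|\le C\log(1+|u|)$. Hence $I_G^{p'}(U,\psi)$ is jointly continuous in $(p',U,\psi)$, including at $U=\infty$. As $\xi\downarrow0$, $I_G^p$ decreases pointwise to $I_Q^p<0$. The nested open sets $\{I_G^p<0\}$ thus cover the compact set $[\rho_0,\infty]\times[-\theta,\theta]$, so one of them covers it. Continuity gives the second inequality.

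A polynomial as in the last assertion has modulus at most $G$ and a negative derivative at $0$. □

We now turn stability into a sequence of scales. The important property is (14): each long step occurs only after the components that it amplifies have been damped.

**Lemma 3.** *Let $Q$, $p$, and $G$ be as in Lemma 2. For every $\delta>0$, there is an unbounded positive sequence $(\sigma_j)_{j\ge1}$, with $\sigma_1=\min_j\sigma_j$, such that $M_0=1$ and $M_j(a)=\prod_{i=1}^jG(\sigma_ia)$ satisfy*

$$\sum_{j\ge1}\ \sup_{a\in S}\ \sigma_j^2|a|^2\big(M_{j-1}(a)+M_j(a)+M_j(a)^2\big)\le\delta, \tag{14}$$

$$\sup_{a\in S}|a|M_j(a)\le C_\delta\,j^{-1/p}. \tag{15}$$

*Proof.* Fix $p'<p$ for which (13) holds, and put $\ell=\log G$. We first find $B\in(1,2]$ and $\eta_0>0$ such that

$$\sum_{i=0}^JB^{p'(J-i)}\ell(B^iu)\le-c\log(1+B^J|u|)\qquad(J\ge0,\ u\in\Sigma,\ |u|\le\eta_0). \tag{16}$$

Let $U=B^J|u|$. If $U\le\rho_0$, every term is nonpositive and the last is at most $-cU$.

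Suppose that $U>\rho_0$, and put $f(x)=e^{-p'x}\ell(e^xu/|u|)$. Since $G(u)\ge c(1+|u|)^N$, the radial derivative of $\ell$ is bounded by $C/(1+|u|)$. Thus $f$ and its total variation on $\mathbb R$ are bounded, uniformly in $\arg u$. Comparing a Riemann sum with its integral gives

$$(\log B)\sum_{i=0}^Jf(\log|u|+i\log B)\le I_G^{p'}(U,\arg u)+C\log B+C\eta_0^{1-p'}.$$

For $B$ near $1$ and $\eta_0$ small, the right side is at most a negative constant. The left side of (16) is $U^{p'}$ times this sum of values of $f$, and $U^{p'}\ge p'\log(1+U)$. This proves (16).

Let $\eta\le\eta_0$ be small, and put $T_J=(J+1)^2/\eta$. Divide a time axis into consecutive stages $J=0,1,\dots$ of durations $T_JB^{p'J}$. Clock $i$ starts at the beginning of stage $i$ and then rings after every $B^{p'i}$ units of time. Whenever it rings, append $\eta B^i$ to the sequence, breaking ties in any order. The sequence is unbounded, and its first and smallest term is $\eta$.

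At the moment when $\sigma_j$ is appended, let $n_i$ be the time for which clock $i$ has run, divided by $B^{p'i}$. The number of its terms among $\sigma_1,\dots,\sigma_j$ lies in $[n_i-1,n_i]$. Therefore

$$\log M_j(a)\le\sum_in_i\,\ell(B^i\eta a)+\sum_i\max\{0,-\ell(B^i\eta a)\}.$$

The second sum is bounded, because $\max\{0,-\ell(u)\}$ is $O(|u|)$ and vanishes for large $|u|$. In the first sum, a completed stage $J$ contributes $T_J$ times the left side of (16) at $u=\eta a$. An incomplete stage contributes a fraction of that amount.

It follows that $M_j\le C$ on $S$. If $\sigma_j$ is appended during stage $J\ge1$, then Bernoulli's inequality also gives

$$M_j(a)\le C(1+\eta B^{J-1}|a|)^{-cT_{J-1}}\le C(1+cJ^2B^J|a|)^{-2}. \tag{17}$$

These constants are independent of small $\eta$.

During stage $J$, clock $i\le J$ rings at most $2T_JB^{p'(J-i)}$ times. The stage therefore has at most $CT_JB^{p'J}$ terms, and their squares sum to at most $C\eta(J+1)^2B^{2J}$.

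Now $M_{j-1}+M_j+M_j^2\le CM_j$, since $G$ is bounded below by a positive constant. So stage $0$ contributes at most $C\eta$ to (14), and by (17), stage $J\ge1$ contributes at most $C\eta J^{-2}$. Taking $\eta$ small proves (14).

Finally, an index $j$ in stage $J$ satisfies $j\le C_\eta B^{pJ}$ and $|a|M_j(a)\le CB^{-J}$. This proves (15). □

### 3.2. Construction of the Schedules

A *block* is a finite sequence $(h_0,\dots,h_{m-1})$ of positive numbers. Its *polynomial for the weight $\gamma$* is $Q(u)=P_m$, computed from (8) with

$$(P_0,V_0)=(1,0),\qquad \alpha_ia=h_iu,\qquad r_i=1,\qquad \beta_i=\gamma,\qquad \chi_i=0.$$

The block $(1)$ has polynomial $q_1$ for every weight.

**Lemma 4.** *Suppose either that the weight is a constant $\gamma\in[0,1)$ and some block has a $p$-stable polynomial, or that the weight is adaptive and $q_1$ is $p$-stable. For every $\delta>0$, there are a schedule $(\bar\alpha_k)$ with positive infimum and a constant $C_*$, both independent of $\mu$, with the following property.*

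*Let $A\in\mathcal A(\theta,\mu,L)$. Run (2)–(4) with $\alpha_k=\bar\alpha_k$ from any $x_0,d_0$ that satisfy (6) and $F_0\ne0$. If $\|F_k\|\ge\|F_0\|/2$ for $0\le k\le K$, then $K+1\le C_*\kappa^p$, and*

$$\|w_k-F_k\|\le\delta\|F_k\|,\qquad \|F_{k+1}\|\le(1+\delta)\|F_0\|\qquad(0\le k\le K). \tag{18}$$

*Proof.* Normalize $\|F_0\|=1$. Let $H$ and $Z$ be the symmetric and skew-symmetric parts of $A$. Applying the sector condition to $x+iy$ and rescaling $x$ and $y$ gives

$$|y^TZx|\le\tan\theta\,(x^THx)^{1/2}(y^THy)^{1/2}.$$

Add the Cauchy–Schwarz inequality for $H$ and take $y=Ax$. The result is $\|Ax\|^2\le(1+\tan\theta)^2L\,x^TAx$. Hence under either weight rule, $\gamma_k\le\bar\gamma$ for a constant $\bar\gamma<1$. Put $\bar\beta=(1+\bar\gamma)/2$.

Let $(h_0,\dots,h_{m-1})$ be the given block, or $(1)$ in the adaptive case, and let $Q$ be its polynomial. Take $G$ from Lemma 2 with $N=2m$. Take $(\sigma_j)$ from Lemma 3 with tolerance $\delta_1$. The schedule consists of the groups

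$$\underbrace{\sigma_1/L,\dots,\sigma_1/L}_{R\text{ short steps}},\quad h_0\sigma_j/L,\ \dots,\ h_{m-1}\sigma_j/L\qquad(j=1,2,\dots).$$

We choose $R$ large, then an auxiliary number $\zeta>0$ small, and then $\delta_1\le\zeta^2$ small. By (14), $\sigma_1\le\zeta$. Until the last paragraph of the proof, constants do not depend on $R$, $\zeta$, or $\delta_1$.

*(a) The coefficients.* Put $e_k=\alpha_k(\|Ad_k\|+\|Aw_k\|)$. Call iteration $k$ *quiet* if $\|F_k\|\ge1/2$ and $e_k\le\zeta$. At a quiet iteration, (2), (6), and (7) give

$$\|w_k-F_k\|\le2\zeta\|F_k\|,\qquad r_k=1+O(\zeta),\qquad \|y_k\|\le2\zeta,\qquad \chi_{k+1}=O(\zeta).$$

In $\beta_{k+1}$, the PRP term is $O(\zeta)$. Since $t\le1$, the FR denominator lies between $\|F_k\|^2$ and $(1+O(\zeta+\|v_k\|))\|F_k\|^2$. Thus

$$|\beta_{k+1}|\le\bar\beta,\qquad \beta_{k+1}=\gamma_{k+1}+O(\zeta+\|v_k\|).$$

By (7), $\|v_{k+1}\|\le\bar\beta\|v_k\|+2\zeta$. So if $k\ge R$ and iterations $0,\dots,k$ are quiet, then $\beta_{k+1}=\gamma_{k+1}+O(\zeta+\bar\beta^R)$.

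*(b) The polynomials.* Fix $a\in LS$, and write $M_j$ for $M_j(a/L)$. Consider (8) with either initial value, $(1,0)$ or $(0,1)$. We claim that, as long as the iterations are quiet, group $j$ starts with

$$|P|\le M_{j-1},\qquad |V|\le C_1M_{j-1}. \tag{19}$$

Here $C_1\ge1$ depends only on the block and on $G$. The claim is clear for $j=1$.

For a short step, put $u=\sigma_1a/L$, so that $|u|\le\zeta$. We have

$$P_{k+1}=(1-r_ku)P_k+r_ku^2(P_k-V_k).$$

We also have the elementary bound

$$|1-z|\le1-\tfrac12|z|\cos\theta\qquad(z\in\Sigma,\ |z|\le\cos\theta). \tag{20}$$

For small $\zeta$, these give $|P_{k+1}|\le M_{j-1}$ and $|V_{k+1}|\le\bar\beta|V_k|+O(\zeta)M_{j-1}$. So (19) persists through the short steps, and after $R$ of them,

$$|V|\le O(\zeta+\bar\beta^R)M_{j-1}\le M_{j-1}.$$

For the block, put $u=\sigma_ja/L$. After $i\le m$ of its steps, $|P|$ and $|V|$ are at most $C(1+|u|)^{2i}M_{j-1}$. This $C$ depends only on the block, since $|r_k|\le2$ and $|\beta_k|,|\chi_k|\le1$. As $G(u)\ge c(1+|u|)^{2m}$, this gives the bound $C_1M_j$ and fixes $C_1$.

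In terms of the values $P,V$ at the start of the block, the final value of $P$ is $X(u)P+Y(u)V$. The polynomials $X$ and $Y$ have degree at most $2m$ and bounded coefficients, with $X(0)=1$ and $Y(0)=0$. By (a), the coefficients of $X-Q$ are $O(\zeta+\bar\beta^R)$. This includes the adaptive case, where $m=1$ and $X$ involves no $\beta_k$. The final value therefore has modulus at most

$$\Big(|Q(u)|+O(\zeta+\bar\beta^R)(|u|+|u|^{2m})\Big)M_{j-1}\le G(u)M_{j-1}=M_j.$$

This proves (19). The same estimates show that

$$|P_k|+|V_k|+|W_k|\le CM_j \tag{21}$$

whenever $k$ is in group $j$ and all iterations *before* $k$ are quiet.

*(c) Closing the induction.* Let $k\le K$ be in group $j$, and suppose that all earlier iterations are quiet. The numerical range of $A$ lies in $LS$. By (21), the Crouzeix–Palencia theorem, and $\|v_0\|\le1/t$,

$$e_k\le C\sup_{a\in S}\sigma_j|a|M_j(a)\le C\sqrt{\delta_1}\le\zeta.$$

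Hence all iterations $k\le K$ are quiet, and (14) gives $\sum_{k\le K}e_k^2\le C(R+m)\delta_1$.

Using $F_k=w_k-\alpha_kAd_k$ and $w_k^TAw_k\ge0$, we obtain

$$\|F_{k+1}\|^2=\|F_k-r_k\alpha_kAw_k\|^2\le\|F_k\|^2+4e_k^2.$$

Together with (a), this proves (18) for small $\zeta$ and $\delta_1$.

Finally, let $K$ be in group $j$. Then (15), (21), and the Crouzeix–Palencia theorem give $\mu/2\le\|AF_K\|\le CLj^{-1/p}$. Hence $K+1\le(R+m)j\le C_*\kappa^p$. □

Lemmas 1 and 4 already give every exponent above $\max\{3/4,p_\theta\}$. The next two lemmas use the FR term to go further.

**Lemma 5.** *If $\theta<\pi/3$ and $0<\gamma<1$, then some block has a polynomial that is $p$-stable for some $p<3/4$.*

*Proof.* Choose $l\ge1$ with $g=\gamma^l\le3/4$, and put $b=1-g$. For the moment, allow zero entries, and consider the block $(1,0,\dots,0,h)$ with $l-1$ zeros. Before its last step, $P=q_1(u)$ and $V=g(q_1(u)-1)$. Its polynomial is therefore

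$$Q(u)=q_1(u)\,q_b(hu)+gh^2u^2.$$

Both $\theta$ and $\phi_b$ are less than $\pi/3$, so $q_b$ is $3/4$-stable. Let $G$ be its majorant from Lemma 2.

Since $q_1$ has no zero in $\Sigma$, we have $|q_1(u)|\ge c|u|$ there. Hence $|gh^2u^2/q_1(u)|\le Ch\,|hu|$. For small $h$, it follows that $|Q(u)|\le|q_1(u)|G(hu)$ on $\Sigma$. By Lemma 1 and (13),

$$I_Q^{3/4}(U,\psi)\le I_{q_1}^{3/4}(U,\psi)+h^{3/4}I_G^{3/4}(hU,\psi)<0.$$

So $Q$ is $3/4$-stable. Lemma 2 allows us to replace the zeros by small positive numbers and to lower the exponent slightly. □

**Lemma 6.** *For every $p\in(p_\theta,1)$, there is a block whose polynomial is $p$-stable for all $\gamma$ sufficiently near $1$.*

*Proof.* By Lemma 2, it suffices to treat $\gamma=1$. In this case (8) gives $P_i-V_i=1$ for all $i$, which means that the FR term freezes the direction. Consequently,

$$P_{i+1}=(1-h_iu)P_i+h_i^2u^2.$$

This is Richardson's iteration with a forcing term. We make the forcing small by running the sequence of Lemma 3 backwards.

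Fix $p_1\in(p_\theta,p)$. Apply Lemma 3 to $1-u$, with exponent $p_1$ and a small $\delta$ that depends only on $\theta$. Choose a large $m$ with $\sigma_m=\max_{j\le m}\sigma_j$. There are infinitely many such $m$, because the sequence is unbounded. The block $(\sigma_m,\dots,\sigma_1)$ has polynomial

$$Q=\Pi_m+\sum_{j=1}^m\sigma_j^2u^2\,\Pi_{j-1},\qquad \Pi_j=\prod_{i=1}^j(1-\sigma_iu).$$

Let $0\ne u\in S$. Since $|\Pi_j|\le M_j$, the sum has modulus at most $\delta$ by (14).

If $\sigma_m|u|\ge\cos\theta$, then (14) also gives $|\Pi_m|\le\delta/\cos^2\theta$, and so $|Q(u)|<1$. Otherwise, (20) applies to every factor. With $x=|u|\sum_{j\le m}\sigma_j$, it gives

$$|Q(u)|\le e^{-x\cos\theta/2}+\min\{x^2,\delta\}.$$

For small $\delta$, this is less than $1$ for every $x>0$. Hence $I_Q^p(U,\psi)<0$ for $U\le1$.

By (15), $|Q(u)|\le1/2$ when $u\in S$ and $|u|\ge Cm^{-1/p_1}$. Thus $I_Q^p(1,\psi)\le-cm^{p/p_1}$ for large $m$.

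The polynomial $Q$ has degree at most $m+1$ and is bounded by $1$ on $[0,1]$. Bernstein's growth inequality gives $|Q(u)|\le|z+\sqrt{z^2-1}|^{m+1}$, where $z=2u-1$ and the branch of larger modulus is taken. So $|Q(u)|\le(7|u|)^{m+1}$ for $|u|\ge1$. For $U\ge1$, we conclude that

$$I_Q^p(U,\psi)\le-cm^{p/p_1}+C(m+1).$$

This is negative for large $m$, since $p>p_1$. □

### 3.3. Lower Bounds

**Lemma 7.** *Let $\omega$ be a probability measure on a compact set $E\subset\{a\in\Sigma:\mu\le|a|\le L\}$, and let $N\ge1$. There are $A\in\mathcal A(\theta,\mu,L)$ and a unit vector $F_0$ such that*

$$\|P(A)F_0\|^2=\int|P|^2d\omega$$

*for all real polynomials of degree at most $N$. Moreover, $\|A\|\le\max_E|a|$, and $A$ is symmetric if $E$ is real.*

*Proof.* By Carathéodory's theorem, there is a finitely supported probability measure on $E$ with the same moments $\int\operatorname{Re}(a^i\bar a^j)\,d\omega$ for $0\le i,j\le N$. For an atom $a$ of mass $m$, give $A$ the real $2\times2$ diagonal block that represents multiplication by $a$, and give $F_0$ the entries $(\sqrt m,0)$. □

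The following consequence of the Bernstein–Walsh argument is classical; see [14] for the method.

**Lemma 8.** *For all large $\kappa$, there are $A\in\mathcal A(\theta,\mu,L)$ and a unit vector $F_0$ such that $\|P(A)F_0\|>1/2$ for every real polynomial with $P(0)=1$ and $\deg P\le\kappa^{p_\theta}/4$.*

*Proof.* Let $E$ be the closed lens with vertices $\mu$ and $L$ on which $(a-\mu)/(L-a)\in\Sigma$. It lies in $\mu+\Sigma$ and in the disk with diameter $[\mu,L]$.

The function $\Phi(a)=((\mu-a)/(L-a))^{p_\theta}$ maps the exterior of $E$ conformally onto the right half-plane, with $\Phi(\infty)=1$. The Green function with pole at infinity is therefore $g=\log|(1+\Phi)/(1-\Phi)|$, and $g(0)=(2+o(1))\kappa^{-p_\theta}$.

Let $\omega$ be harmonic measure at $0$. The function $\log|P|-(\deg P)g$ is subharmonic outside $E$, including at infinity. Hence $\int\log|P|\,d\omega\ge-(\deg P)g(0)$. Jensen's inequality and Lemma 7 give $\|P(A)F_0\|\ge e^{-1/2-o(1)}>1/2$. □

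The next bound is particular to the projection method.

**Lemma 9.** *For every $p\in(0,3/4)$, there are $\delta,c>0$ with the following property. For all large $\kappa$, there are $A\in\mathcal A(0,\mu,L)$ and $x_0$ such that every $\delta$-admissible run satisfies $\|F_k\|>\|F_0\|/2$ for $k\le c\kappa^p$. This holds for the adaptive weight and for arbitrary weights $\gamma_k\in[0,\delta]$.*

*Proof.* By Lemma 1 and continuity, we can fix $\xi\in(0,1/3]$ such that

$$f(u)=1-(1+\xi)u+(1-\xi^2)u^2$$

satisfies $I_f^p(\infty,0)>0$. We have $f\ge1/2$, and $\log f$ changes sign on $(0,\infty)$ only at $1/(1-\xi)\le3/2$. So there is $U_0\ge4$ such that

$$\int_{U_1}^{U_2}\log f(u)\,u^{-1-p}du\ge c\qquad(0\le U_1\le3,\ U_2\ge U_0). \tag{22}$$

We choose $\delta$ small, then $\Lambda$ large, and then $\kappa$ large. Put $\mu'=\Lambda\mu$ and $L_0=\min\{L,\delta\}$. Let $\nu$ be the probability measure on $[\mu',L_0]$ with density $Za^{-1-p}$. For large $\kappa$, we have $p\mu'^p\le Z\le2p\mu'^p$.

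*(a) A one-step inequality.* We claim that for all $\alpha>0$ and $r\in[0,1]$,

$$\int\log\big(1+r(f(\alpha a)-1)\big)d\nu(a)\ge c_1\log(1+r\alpha\mu')-C_2(\mu'/L_0)^p, \tag{23}$$

where $c_1\in(0,1]$ and $C_2$ depend only on $p$ and $\xi$.

If $\alpha\mu'\ge3$, this follows from $f(u)-1\ge u$ for $u\ge3$. Otherwise, by concavity of the logarithm, the left side is at least

$$rZ\alpha^p\int_{\alpha\mu'}^{\alpha L_0}\log f(u)\,u^{-1-p}du.$$

If $\alpha L_0\ge U_0$, then by (22) this is at least $cr(\alpha\mu')^p\ge c_1r\alpha\mu'$. If $\alpha L_0<U_0$, it is at least $-C(\mu'/L_0)^p$, while $r\alpha\mu'\le U_0(\mu'/L_0)^p$. This proves (23).

*(b) The problem.* Let $N=\lfloor(L_0/\mu')^p/C_2\rfloor$, so that $N\ge c\kappa^p$. Let $\omega$ be $\delta\nu$ plus an atom of mass $1-\delta$ at $\mu$. Take $A$ and $F_0$ from Lemma 7 with degree $2N+2$, and put $F(x)=Ax$ and $x_0=A^{-1}F_0$.

The matrix $A$ is symmetric, so the adaptive weight satisfies $\gamma_k\le\|A\|\le\delta$. It therefore suffices to treat weights in $[0,\delta]$.

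*(c) The induction.* Put $\lambda_i=r_i\alpha_i$. For the indices $k\le N$ of a $\delta$-admissible run, we prove

$$\begin{gathered}P_k>0\ \text{ and }\ |V_k|\le\xi P_k\ \text{ on }(0,\infty),\qquad P_k(\mu)\ge1-\delta,\qquad \|d_k\|\le1+\xi/2,\\ \int\log P_k\,d\nu\ge c_1\sum_{i<k}\log(1+\lambda_i\mu'/2)-k/N.\end{gathered} \tag{24}$$

These statements hold for $k=0$. Suppose that they hold up to some $k<N$.

We first bound $r_k$. Write $W_k=P_k(1-\alpha_ka\,\tau_k)$, where $\tau_k=1-V_k/P_k\in[1-\xi,1+\xi]$. If $\alpha_k\mu\le\delta$, the atom at $\mu$ gives $\|w_k\|\ge1-4\delta$. If $\alpha_k\mu>\delta$, then $\alpha_ka\ge\delta\Lambda$ on the support of $\nu$. Jensen's inequality and (24) give $\int P_k^2d\nu\ge e^{-2}$, so for large $\Lambda$,

$$\|w_k\|^2\ge\delta(2\delta\Lambda/3-1)^2e^{-2}\ge1.$$

In both cases, $0<r_k\le\|d_k\|/\|w_k\|\le1+\xi$.

With $u=\alpha_ka$, it follows that

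$$\frac{P_{k+1}}{P_k}\ge1-r_ku+r_k(1-\xi)u^2=1+\frac{r_k}{1+\xi}(f(u)-1)\ge\frac12. \tag{25}$$

So $P_{k+1}>0$, and (23) gives the integral inequality in (24) for $k+1$.

Admissibility implies $\int P_{k+1}^2d\nu\le4/\delta$. By Jensen's inequality,

$$c_1\log\Big(1+\frac{\mu'}2\sum_{i\le k}\lambda_i\Big)\le1+\frac12\log\frac4\delta.$$

Since $\mu'=\Lambda\mu$, a sufficiently large $\Lambda$ gives $\mu\sum_{i\le k}\lambda_i\le\delta$. Applying (25) at each iteration so far, we get

$$P_{k+1}(\mu)\ge\prod_{i\le k}(1-\lambda_i\mu)\ge1-\delta.$$

Both $P_k$ and $P_{k+1}$ are now at least $1-\delta$ at $\mu$ and have norm at most $1+\delta$ in $L^2(\omega)$. Each is therefore within $O(\sqrt\delta)$ of the indicator function of $\{\mu\}$ in that space. Hence $\|y_k\|=O(\sqrt\delta)$.

By (4), (7), and $\gamma_{k+1}\le\delta$, both $\beta_{k+1}$ and $\chi_{k+1}$ are $O(\sqrt\delta)$, with constants that depend only on $t$. For small $\delta$, (3) gives $\|d_{k+1}\|\le1+\xi/2$. Finally, (8) and (25) give

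$$|V_{k+1}|\le6|\beta_{k+1}|P_{k+1}\le\xi P_{k+1}.$$

This completes the induction. In particular, $\|F_k\|\ge(1-\delta)^{3/2}>1/2$ for $k\le N$. □

### 3.4. Main Results

**Theorem 1.** *Let $L>0$, $0<t\le1$, and $0\le\theta<\pi/2$, and let $p^*$ be as in Definition 1.*

(i) *For the PRP weight and for the adaptive weight (5),*

$$p^*=\max\Big\{\frac34,\ \frac{\pi}{2\pi-2\theta}\Big\}.$$

(ii) *If $\theta\ge\pi/3$, then $p^*=p_\theta$ for every constant weight $\gamma\in[0,1)$.*

(iii) *If $\theta<\pi/3$, then $p_\theta\le p^*<3/4$ for every constant weight $\gamma\in(0,1)$, and*

$$\lim_{\gamma\downarrow0}p^*=\frac34,\qquad \lim_{\gamma\uparrow1}p^*=p_\theta.$$

*Proof.* By (8), $F_k=P(A)F_0$ for a real polynomial with $P(0)=1$ and $\deg P\le2k$. Lemma 8 gives $p^*\ge p_\theta$ for every weight rule. This step does not use admissibility.

Since $\mathcal A(0,\mu,L)\subset\mathcal A(\theta,\mu,L)$, Lemma 9 gives $p^*\ge3/4$ in (i). It also gives $\liminf_{\gamma\downarrow0}p^*\ge3/4$.

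For $\delta<1/D$, (6) and (18) imply $r_k>0$. The runs of Lemma 4 are therefore $\delta$-admissible up to the first halving of the residual. Lemma 1, applied to the block $(1)$, now gives $p^*\le\max\{3/4,p_\theta\}$ for all the weights considered. Lemma 5 gives the strict inequality in (iii), and Lemma 6 gives the limit as $\gamma\uparrow1$. □

For Algorithm 1, we record the three cases in which Lemma 4 has been shown to apply:

(A) The weight is adaptive or is a constant in $[0,1)$, and $\max\{3/4,p_\theta\}<p<1$.

(B) We have $\theta<\pi/3$, the weight is any constant in $(0,1)$, and $p<3/4$ is given by Lemma 5.

(C) We have $p_\theta<p<1$, and the weight is a constant less than $1$ but sufficiently near it.

**Theorem 2.** *In case (A), (B), or (C), run Algorithm 1 with the schedule of Lemma 4 for some $\delta<1/(2D)$.*

(i) *Under Assumptions 1 and 2, the distance from $x_k$ to each solution is nonincreasing. The algorithm stops at a solution or converges to one.*

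(ii) *Let $F(x)=A(x-x^*)$ with $A\in\mathcal A(\theta,\mu,L)$, and let $0<\varepsilon<1$. The algorithm reaches $\|F_k\|\le\varepsilon\|F_0\|$ within $C_*\kappa^p\lceil\log_2(1/\varepsilon)\rceil$ iterations, each using two evaluations of $F$.*

(iii) *In the setting of (i), suppose that the run is infinite and that $F$ is differentiable at its limit $x^*$, with $F'(x^*)\in\mathcal A(\theta,\mu,L)$. Then all but finitely many cycles have at most $C_*\kappa^p$ iterations, and*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le2^{-1/(C_*\kappa^p)}.$$

*Proof.* (i) Let $L_F$ be a Lipschitz constant of $F$. By (6), the test (9) holds whenever $\alpha_k\le1/(2D^2L_F)$. Hence $\inf_k\alpha_k>0$.

By (6) and (9), $-w_k^Td_k\ge\|F_k\|^2/2$ and $\|w_k\|\le3\|F_k\|/2$. So $r_k>0$ and $\|s_k\|\ge\alpha_k\|F_k\|/3$. For any solution $\bar x$, monotonicity gives $w_k^T(x_k+\alpha_kd_k-\bar x)\ge0$. As in [2], it follows that

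$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|s_k\|^2.$$

An infinite run is therefore bounded and has $F_k\to0$. Any cluster point is a solution. The distance to it is nonincreasing, so the whole sequence converges.

(ii) Lemma 4 applies from the start of each cycle, because (6) holds there. By (18), the first trial step always passes (9). Each cycle halves the residual and has at most $C_*\kappa^p$ iterations.

(iii) Put $A=F'(x^*)$ and $K=\lfloor C_*\kappa^p\rfloor$. Every cycle ends, since $F_k\to0$. Suppose that infinitely many cycles have more than $K$ iterations.

Rescale each of these by its initial residual norm $\Delta$. This gives a run for the map $F^\Delta(x)=F(x^*+\Delta x)/\Delta$ with the same step lengths and weights. As $\Delta\to0$, $F^\Delta(x)\to Ax$ uniformly on bounded sets. The rescaled initial points and directions are bounded, by (6) and the invertibility of $A$. Pass to a subsequence on which they converge.

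By induction on $k\le K$, the rescaled iterates and directions converge to those of the affine run in Lemma 4. Indeed, if they converge up to index $k$, the limiting residuals have norm at least $1/2$ up to that index. Then (18) shows that (9) holds strictly in the limit, so the scheduled step is eventually accepted. In the limit, $w_k$, $y_k$, and $F_{k+1}$ are nonzero for $k<K$, so (2)–(5) are continuous there.

The affine run thus has $\|F_k\|\ge\|F_0\|/2$ for all $k\le K$. Lemma 4 gives $K+1\le C_*\kappa^p$, a contradiction.

The rate follows because $\|x_k-x^*\|$ is nonincreasing and is at most $2\|F_k\|/\mu$ for large $k$. □

## 4. Examples

The examples below are exact calculations. No computational experiments are reported, and the constants of Section 3 may be large.

### 4.1. The Original Accelerated Step

Let $F(x)=\operatorname{diag}(1,2)\,x$ and $x_0=(2,1)^T$. Then $d_0=-(2,2)^T$, and the accelerated step of [1] is $2/3$. This gives $w_0=(2/3,-2/3)^T$, which is orthogonal to $d_0$. The residual norm remains $2\sqrt2$ at every iteration.

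### 4.2. Discrete Boundary Value Problems

Table 1 lists some values from Theorem 1.

**Table 1:** Exponents of $\kappa$.

| $\theta$ | $0$ | $\pi/6$ | $\pi/4$ | $\pi/3$ | $5\pi/12$ |
|---|---|---|---|---|---|
| PRP or adaptive weight | $3/4$ | $3/4$ | $3/4$ | $3/4$ | $6/7$ |
| Constant weight, limit as $\gamma\uparrow1$ | $1/2$ | $3/5$ | $2/3$ | $3/4$ | $6/7$ |

Let $h=1/(n+1)$ and $H=\operatorname{tridiag}(-1,2,-1)$. Then $H\in\mathcal A(0,4h^2,4)$. Starting from its lowest eigenvector, bounded step lengths need $\Omega(n^2)$ iterations to halve the residual. For any $\varepsilon>0$, Algorithm 1 needs $O(n^{3/2+\varepsilon})$ with the adaptive weight and $O(n^{1+\varepsilon})$ with a suitable constant weight.

A nonnormal example is the convection–diffusion matrix $A=\operatorname{tridiag}(-1-h,2,-1+h)$. Its symmetric part is $H$, and with $z_{n+1}=0$,

$$|\operatorname{Im}z^*Az|=2h\Big|\operatorname{Im}\sum_{i=1}^n\bar z_i(z_{i+1}-z_i)\Big|\le2h\|z\|(z^*Hz)^{1/2}\le z^*Hz.$$

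So $A\in\mathcal A(\pi/4,4h^2,4)$ for every $n$. The two upper bounds become $O(n^{3/2+\varepsilon})$ and $O(n^{4/3+\varepsilon})$.

## 5. Conclusion

On sectorial affine equations, step lengths alone improve the exponent of the condition number for the PRPFR projection method. The sufficient descent property, the trust region property, and the monotone approach to the solution are all retained. For $\theta\ge\pi/3$, the exponent is optimal among Krylov methods. For narrower sectors, and under the overshoot restriction of Definition 1, the adaptive weight has the same exponent as PRP, while every constant weight in $(0,1)$ has a strictly smaller one.

Three questions are left open:

(i) What is the exact exponent for a fixed $\gamma\in(0,1)$ when $\theta<\pi/3$?

(ii) Can the PRP method pass below $3/4$ if large overshoots are allowed? The proof of Lemma 9 relies on small overshoot.

(iii) What happens for the pure FR weight $\gamma=1$? In that case the short steps in Lemma 4 no longer damp the previous direction.

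## References

[1] Y. Zhou, Y. Wu, and X. Li, "A new hybrid PRPFR conjugate gradient method for solving nonlinear monotone equations and image restoration problems," *Mathematical Problems in Engineering*, vol. 2020, Article ID 6391321, 2020.

[2] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Kluwer, 1998.

[3] E. Polak and G. Ribière, "Note sur la convergence de méthodes de directions conjuguées," *Revue française d'informatique et de recherche opérationnelle*, vol. 3, no. 16, pp. 35–43, 1969.

[4] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *The Computer Journal*, vol. 7, pp. 149–154, 1964.

[5] N. Andrei, "Another conjugate gradient algorithm with guaranteed descent and conjugacy conditions for large-scale unconstrained optimization," *Journal of Optimization Theory and Applications*, vol. 159, pp. 159–182, 2013.

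[6] M. V. Solodov and P. Tseng, "Modified projection-type methods for monotone variational inequalities," *SIAM Journal on Control and Optimization*, vol. 34, pp. 1814–1830, 1996.

[7] T. Yoon, S. Choudhury, E. Greenberg, and N. Loizou, "Polyak-type extragradient methods for monotone root-finding problems," arXiv:2609.26581, 2026.

[8] J. Jin, H. Wang, and K. Deng, "Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations," arXiv:2403.14924, 2024.

[9] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *Journal of Mathematics and Physics*, vol. 32, pp. 243–255, 1953.

[10] G. Opfer and G. Schober, "Richardson's iteration for nonsymmetric matrices," *Linear Algebra and its Applications*, vol. 58, pp. 343–361, 1984.

[11] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule," *Journal of the ACM*, vol. 72, no. 2, 2025.

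[12] Y. Wu, W. Zheng, Y. Cai, and H. Luo, "Accelerating min-max optimization via power-law stepsizes," arXiv:2606.01764, 2026.

[13] M. Crouzeix and C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM Journal on Matrix Analysis and Applications*, vol. 38, pp. 649–655, 2017.

[14] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Review*, vol. 40, pp. 547–578, 1998.
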